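# Minimal Riesz energy points on the two-sphere are hyperuniform for $0\le s<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that minimisers of the logarithmic energy ($s=0$) and of the Riesz $s$-energy ($0<s<2$) on $\mathbb S^2$ are hyperuniform in all three regimes. They form QMC designs for $\mathbb H^\nu(\mathbb S^2)$ whenever $1<\nu<3-s$. For $s=0$ and $s=1$ this gives the lower bounds in the strength conjectures of Brauchart, Saff, Sloan and Womersley. The proofs use the universal optimality of the triangular lattice, quoted from a 2026 preprint.

## 1. Introduction

Hyperuniformity [18] means that a point set has smaller density fluctuations than independent points. Brauchart, Grabner and Kusner [3] carried this notion to the sphere and verified it for designs of optimal order and for maximisers of the sum of distances. With Ziefle [4] they verified it for the spherical ensemble, which is the logarithmic gas at one particular temperature. This leaves the classical ground states, among them the elliptic Fekete points ($s=0$) and the solutions of Thomson's problem ($s=1$).

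Hyperuniformity for large caps requires the sum of any fixed non-constant spherical harmonic over the points to be $o(N^{1/2})$. The sharp energy estimate of Marzo and Mas [11] gives $\mathcal O(N^{1/2+s/4})$, and for $s=1$ Korevaar and Meyers [8] obtained $\mathcal O(N^{1/2})$. Related results on Euclidean minimisers are in [1, 10, 13], and explicit sets of optimal $L^2$ discrepancy are in [2]. Numerically, minimisers do much better than these bounds: in [5] their strength as QMC designs is conjectured to be $3$ for $s=0$ and $2$ for $s=1$.

We prove the bound $\mathcal O(N^{(s-1)/2+\eta})$ for $0\le s<2$ and every $\eta>0$, together with its mean square analogue at all scales (Section 2). Thus the strength is at least $3-s$. We do not prove the opposite inequality.

The main step is to slide part of a minimiser by one spacing along a lattice row. This bounds the shear stress by the density of defects, rather than by its square root (Sections 4 and 6). The same bound transfers planar optimality [12] to the sphere, by increasing the curvature continuously (Section 5). Force balance then gives the result (Section 7).

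Several tools are borrowed. Slip and walls of dislocations are classical in crystal physics [15]. The expansions in Section 3 follow ideas of Theil [17], and Lemma 3 is in the spirit of Lauteri and Luckhaus [9]. Combining force balance with a commutator estimate is standard for Coulomb gases [10, 16].

Throughout, $\sigma$ is normalised surface measure and $\alpha=2-s$. Constants may depend on $s$, and $N$ is large.

## 2. Hyperuniformity on the Sphere

Let $g(x)=|x|^{-s}$, or $g(x)=-\log|x|$ if $s=0$. Let $X_N\subset\mathbb S^2$ be any $N$-point minimiser of $\sum_{i\ne j}g(x_i-x_j)$. Its number variance for caps of opening angle $\phi$ is
$$V(X_N,\phi)=\int\big(\#(X_N\cap C(x,\phi))-N\sigma(C(x,\phi))\big)^2\,d\sigma(x).$$

**Definition** ([3, 4]). The sequence $(X_N)$ is hyperuniform

- *for large caps* if $V(X_N,\phi)=o(N)$ for all $\phi\in(0,\frac\pi2)$;
- *for small caps* if $V(X_N,\phi_N)=o(N\phi_N^2)$ whenever $\phi_N\to0$ and $N\phi_N^2\to\infty$;
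- *at threshold order* if $\limsup_N V(X_N,tN^{-1/2})=\mathcal O(t)$ as $t\to\infty$.

Put $L=(N/4\pi)^{1/2}$ and, with $P_n$ the Legendre polynomials,
$$S_n=(2n+1)\sum_{i,j}P_n(\langle x_i,x_j\rangle),\qquad A(R)=N^{-2}\sum_{1\le n\le L/R}S_n .$$

We use four known results. The first comes from a preprint, and all our theorems depend on it.

- **(U)** For every completely monotone function of squared distance, the triangular lattice has the least energy per point among planar configurations of the same density [12]. We need only periodic configurations.
- **(S)** For $0\le s<2$ the points of $X_N$ are $cN^{-1/2}$-separated [6, 14].
- **(M)** For $0<s<2$, if the Riesz potential of a positive measure on $\mathbb S^2$ is at most $c$ on its support, then it is at most $c$ on $\mathbb S^2$ [6].
- **(F)** In a packing of equal discs, each Voronoi cell has at least the area of the circumscribed regular hexagon, with equality only for that hexagon [7].

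**Theorem 1.** *Let $0\le s<2$ and $\eta>0$. For $1\le R\le L$,*
$$A(R)\lesssim_\eta R^{2s-6+\eta}\qquad\text{and}\qquad A(R)\lesssim R^{-10}+L^{-1/2}.$$

**Theorem 2.** *For $0\le s<2$, $\eta>0$ and $\phi\in(0,\frac\pi2)$,*
$$V(X_N,\phi)\lesssim_\eta \phi\sqrt N+(1+\phi\sqrt N)^{2s-2+\eta}.$$
*If $s<\frac32$, the second term can be omitted. For all $0\le s<2$ the sequence $(X_N)$ is hyperuniform in all three regimes.*

*Proof.* By (S), polynomials of degree at most $n$, where $n\ge L$, satisfy $\sum_i|p(x_i)|^2\lesssim n^2\|p\|^2_{L^2(\sigma)}$. Duality gives $A(R)\lesssim R^{-2}$ for $R\le1$.

By [3], $V=\sum_na_n(\phi)^2S_n$ with $a_n(\phi)^2\lesssim\min(\phi^4,\phi n^{-3})$. Hence, with $R=L\phi$,
$$V(X_N,\phi)\lesssim R\sum_{j\ge0}(2^{-j}R)^3A(2^{-j}R).$$
The first estimate of Theorem 1 gives the stated bounds, which settle large and small caps. The second gives $V\lesssim R+R^4L^{-1/2}$, which settles threshold order. ∎

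**Theorem 3.** *For $0\le s<2$ and $1<\nu<3-s$, the worst-case error of equal weight integration with nodes $X_N$ in $\mathbb H^\nu(\mathbb S^2)$ is $\mathcal O(N^{-\nu/2})$.*

*Proof.* Its square is comparable to $N^{-2}\sum_n n^{-2\nu}S_n$ by [5]. This is $\lesssim L^{-2\nu}\sum_{R\text{ dyadic}}R^{2\nu}A(R)$, and the last sum is bounded. ∎

The rest of the paper proves Theorem 1.

## 3. Almost Crystalline Configurations

Rescale $X_N$ to a set $X$ on the sphere $S$ of radius $L$ and area $N$, and write $m$ for area. Let $\Lambda$ be the triangular lattice of density one, with spacing $b$ and basis $b_1,b_2$. Its rows are $1/b$ apart.

A *domain* $\Sigma$ is either $S$ or a closed cap of area at most $N/2$ on a sphere of radius at least $L$. Let $Y=\{x_i\}$ be a finite multiset in $\Sigma$.

Suppose exactly six other points lie within $3b/2$ of $x_i$. Then $d_i$ denotes their distance, in normal coordinates and truncated at $1$, from the vertices of the nearest regular hexagon of side $b$ centred at $x_i$. Otherwise put $d_i=1$. Define
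$$D=\sum_i d_i^2+m\{x\in\Sigma:\operatorname{dist}(x,Y)>b\},\qquad \mathcal D=D+L.$$

For $R\ge2$ let $e_R(x)^2$ be $1/L$ plus the part of $D$ coming from $B(x,40R)$. Call $x$ *$R$-regular* if $e_R(x)\le c_0R^{-C_0}$.

The hexagons of neighbouring points overlap. Gluing them shows that for regular $x$ the configuration in $B(x,20R)$ is a copy of $\Lambda$ with each point moved by $\mathcal O(R^Ce_R(x))$. We fix $C_0$ large and $c_0$ small, so that such errors are tiny. The term $1/L$ absorbs errors due to curvature.

Points with small $d_i$ are separated. Therefore the following are all $\mathcal O(R^C\mathcal D)$: the number of irregular points of $Y$, the area outside the Voronoi cells $\Pi_i$ of regular points, and the sum of $e_{2R}^2$ over regular points.

A *bond* $\beta$ is an ordered pair of neighbours whose first point $x_\beta$ is regular. Its unit direction is $\tau_\beta$. A bond labels the nearby points by $\Lambda$, preserving orientation, so that $\beta=(0,b_1)$. Nearby bonds are *parallel* if their labellings differ by a translation.

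**Lemma 1.** *Let $Q$ be a function of the positions of the points labelled $|\lambda|\le5R$, invariant under rigid motions, with first and second derivatives bounded by $\kappa$ near $\Lambda$. Suppose $Q=\mathcal O(|B-\mathrm{Id}|^2)$ on linear images $B\Lambda$. Given weights $W_\beta$, let $\delta W_\beta$ be the largest $|W_\beta-W_{\beta'}|$ over parallel bonds within distance $11R$. Then*
$$\Big|\sum_\beta W_\beta Q_\beta\Big|\lesssim\kappa R^C\sum_\beta\big(\delta W_\beta\, e_{2R}(x_\beta)+|W_\beta|\,e_{2R}(x_\beta)^2\big).$$

*Proof.* Up to a rigid motion, a small displacement of $\Lambda$ is recovered, triangle by triangle, from the elongations $\epsilon_\gamma$ of the edges. Hence
$$Q=\sum_\gamma c_\gamma\epsilon_\gamma+\mathcal O(\kappa R^Ce_R^2),\qquad |c_\gamma|\lesssim\kappa R^C.$$
Linear maps stretch the three edge directions independently, so the $c_\gamma$ sum to zero in each direction.

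Now sum over $\beta$ and collect the coefficient of a given edge within each class of parallel bonds. Only differences of weights remain, unless a required bond is missing. In that case an irregular point is nearby, so $e_{2R}\ge c_0R^{-C_0}$ and the second error term applies. ∎

For a radial potential $H$ put
$$E(H)=\sum_{\lambda\in\Lambda\setminus0}H(\lambda),\qquad p(H)=-\tfrac12\sum_{\lambda\in\Lambda\setminus0}|\lambda|H'(|\lambda|),$$
$$\Omega_H(Y)=\sum_{i\ne j}H(x_i-x_j)-(E+p)\#Y+p\,m(\Sigma).$$
Suppose $H$ vanishes beyond $R$ and has $C^2$ norm at most $\kappa$ on $[b/2,\infty)$. By sixfold symmetry, Lemma 1 applies to $Q=\sum_{j\ne i}H(x_i-x_j)-E+p(m(\Pi_i)-1)$. For a function $|W|\le1$ this gives
$$\sum_{i\text{ regular}}W(x_i)\sum_{j\ne i}H(x_i-x_j)=(E+p)\sum_iW(x_i)-p\int_\Sigma W+\mathcal O\Big(\kappa R^C\Big(\mathcal D+\int|\nabla W|^*\Big)\Big).\tag{1}$$
The star denotes the supremum over discs of radius $\mathcal O(R)$.

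**Lemma 2.** *There are $a_0,c,C>0$ such that for $H=e^{-|x|^2/a^2}$ with $a\le a_0$, and every $Y$ in every domain,*
$$\Omega_H(Y)\ge p(H)(cD-CL).$$

*Proof.* Cut $H$ off smoothly between $1.3b$ and $1.5b$, and split the nonnegative tail dyadically. By (1), the tail contributes at least $-o(p)\mathcal D$ as $a\to0$.

For the remaining part, $p=-3bH'(b)$ and $E=6H(b)=o(p)$. Let $\Pi_i'=\Pi_i\cap B(x_i,b)$, with cells taken in the whole sphere. Up to $\mathcal O(pL)$, the quantity $\Omega_H$ is $p$ times the uncovered area in $D$, plus the sum of
$$\omega_i=\sum_{j\ne i}H(x_i-x_j)-E+p\,(m(\Pi_i')-1).$$
Choose successively $\delta$, $\delta'$ and $a_0$ small. Call $x_i$ crowded if $B(x_i,3b)$ contains a pair closer than $b-\delta'$.

The number of crowded points is at most a constant times the number of such pairs. Since $H(b-\delta')/p\to\infty$, crowded points have $\omega_i\ge p$ on average.

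Let $x_i$ be uncrowded with $d_i\ge\delta$. The statement (F) also holds for $\Pi_i'$, as one sees by saturating the packing. Compactness then gives $m(\Pi_i')\ge1+c(\delta)$, so $\omega_i\gtrsim p$.

Finally let $d_i<\delta$, and let $b+\epsilon_j$ be the six distances to the neighbours. When all $\epsilon_j$ vanish, the planar cell has area $\frac{b^2}4\sum\tan(\theta_j/2)$, which is strictly convex in the angles $\theta_j$ between neighbours. Thus
$$m(\Pi_i')-1\ge\frac1{3b}\sum\epsilon_j+cd_i^2-C\sum\epsilon_j^2-CL^{-2}.$$
Also $H(b+\epsilon)-H(b)-\epsilon H'(b)\gtrsim p\min(\epsilon^2/a^2,|\epsilon|)$. The linear terms cancel, and $\omega_i\ge p(cd_i^2-CL^{-2})$. ∎

**Conventions.** Fix a small $\varepsilon>0$ and put $r=L^\varepsilon$. Constants may now depend on $\varepsilon$. We write $F\preceq F'$, or $F=\mathcal O^*(F')$, if $|F|\le C_\varepsilon r^CF'$ with $C$ independent of $\varepsilon$. This absorbs powers of $\log L$.

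From now on regular means $r^2$-regular, and $e=e_{r^2}$, so that $\int e^2\preceq\mathcal D$. The integral bounds for $e$, and for the majorants introduced later, survive taking suprema over discs of radius $r^C$. We take such suprema without changing notation.

A *segment* is a sequence of consecutive bonds along a lattice row.

**Lemma 3.** *Fix a small $\delta>0$. The bonds can be partitioned into $\preceq\mathcal D$ segments, with a decomposition $\tau_\beta=\tau'_\beta+\tau''_\beta$, such that*

1. *$|\tau'_\beta|\le\delta$ and $\sum_\beta|\tau'_\beta|^2\preceq\mathcal D$;*
2. *$\tau''$ has variation at most $\delta$ on each segment;*
3. *each segment with more than one bond has length at most $\delta\min(L,\text{its distance to }\partial\Sigma)$.*

*Proof.* For regular $x_i$ let $\Theta_i=\sum\tau_\beta^{\otimes6}$, summed over its six bonds. Put $\Theta_i=0$ otherwise. Interpolate by $\Theta=\sum\pi_i\Theta_i$, where $\pi_i(x)=\pi(x-x_i)/\sum_j\pi(x-x_j)$ and $\pi$ is a fixed smooth radial bump, positive on $B(0,b)$. Then $|\nabla\Theta|\preceq e$.

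The quantity $\int\pi_i\nabla\Theta$ vanishes on every $B\Lambda$. Applying Lemma 1 to its components in the frame of a bond gives, for vector fields $v$,
$$\int v\cdot\nabla\Theta\preceq\int\big(|\nabla v|^*e+|v|^*e^2\big).$$

Let $\Theta_R$ be a smooth zonal average of $\Theta$ at a dyadic scale $1\le R\le L$. The kernel of $\Theta_R-\Theta_{2R}$ is the divergence of a field of size $1/R$ at scale $R$. So on any disc of radius $R$,
$$|\Theta_R-\Theta_{2R}|+R|\nabla(\Theta_R-\Theta_{2R})|\preceq\operatorname{avg}e+R\operatorname{avg}e^2,$$
with averages over a concentric disc of radius $CR$.

Split this difference by a partition of unity at scale $R$. Assign a piece to $\Theta'$ if the first term on the right is the larger, and to $\Theta''$ otherwise. Add $\Theta-\Theta_1$ to $\Theta'$, and the coarsest average to $\Theta''$. Then $\Theta=\Theta'+\Theta''$ and
$$\sum_\beta|\Theta'(x_\beta)|^2+\sum_\beta\sup_\beta|\nabla\Theta''|\preceq\mathcal D.$$

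Rows end only next to irregular points, hence $\preceq\mathcal D$ times. Make each bond where $|\Theta'|$ or $|\nabla\Theta''|$ exceeds a small constant into a separate segment, with $\tau'=0$. Cut the remaining rows whenever the sum of $|\nabla\Theta''|+1/L+1/\operatorname{dist}(\cdot,\partial\Sigma)$ reaches a small constant. This creates $\preceq\mathcal D$ segments.

The tensor $\Theta_i$ determines the lattice frame up to finitely many symmetries. On each remaining segment, therefore, $\tau_\beta=F(\Theta(x_\beta))+\mathcal O^*(e)$ for a smooth local inverse $F$. Take $\tau''=F(\Theta'')$. ∎

We enlarge $e$ so that $|\tau'_\beta|\le e(x_\beta)$.

## 4. Slip along Rows

Write
$$H_{a_1}^{a_2}(x)=c_s\int_{a_1}^{a_2}a^{-s}e^{-|x|^2/a^2}\frac{da}a .$$
For the appropriate $c_s>0$ we have $g=H_0^r+G$. Here $G$ is the contribution of $a>r$, renormalised by a constant when $s=0$. It is positive definite on measures of mass zero, and $|\nabla^jG|\lesssim(r+|x|)^{-s-j}$ for $j\ge1$.

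We consider two situations.

- **(I)** $\Sigma$ is a cap, $H=H_{a_0/2}^r-\lambda H_{a_0/2}^{a_0}$ with $0\le\lambda\le1$, and $Y$ minimises $\Omega_H$ among all finite multisets in $\Sigma$.
- **(II)** $\Sigma=S$, $H=H_0^r$ and $Y=X$.

In (I), $H$ is smooth, and $H\gtrsim1$ at distances up to $2$. Deleting a point cannot lower $\Omega_H$, so a unit disc contains $\preceq1$ points. In (II) the points are separated. In both cases interactions beyond distance $r^2$ are smaller than any power of $L$, and we omit them.

The *stress* at $x_i$ and the *traction* at $\beta$ are
$$T_i=\sum_{j\ne i}\nabla H(x_i-x_j)\otimes(x_i-x_j),\qquad Z_\beta=\sum_j F_j\cdot(x_j-x_{j-1}).$$
In $Z_\beta$, the index $j$ runs over the points labelled $b_2,2b_2,\dots$, and $j-1$ denotes the predecessor of $j$ in its row. Moreover $F_j=\sum_k\nabla H(x_j-x_k)$, summed over points on or below the row of $\beta$.

On $B\Lambda$, counting the rows crossed by each lattice vector gives
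$$Z_\beta=\frac{\langle T\,Bb_1,(Bb_1)^\perp\rangle}{2\det B}.\tag{2}$$
Only the traceless part $T^\circ$ contributes, and it vanishes on $\Lambda$. In particular $Z_\beta\preceq e$.

Put $Z(I)=\sum_{\beta\in I}Z_\beta$. An *admissible family* consists of $\preceq\mathcal D$ subsegments of the segments in Lemma 3, each of length at least $r^4$, with no bond in common.

### The slip map

Let $I$ belong to an admissible family. Join the points lying $1/(2b)$ above those of $I$ by a polygon. In Fermi coordinates about the geodesic through its ends, this is a graph $y=\gamma(x)$, $0\le x\le\ell$, with $|\gamma'|\lesssim\delta$.

By Lemma 3, $\gamma'$ is the sum of a term $\mathcal O^*(e)$ and a term of variation $\mathcal O(\delta)$. Extend $\gamma$ linearly, using the end values of the second term. Let $\gamma_R$ be its even mollification at scale $R=r,2r,\dots,R_1$, where $R_1\asymp\ell$. Define
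$$\psi_R=b\,\frac{y-\gamma_R}{|\nabla(y-\gamma_R)|},\qquad \psi=\psi_{R_1}+\sum_{R<R_1}\chi_0\Big(\frac{y-\gamma_R}R\Big)(\psi_R-\psi_{2R}),$$
where $\chi_0$ is a bump equal to $1$ on $[-1,1]$.

At each point the sum telescopes to boundedly many terms, with $R\asymp r+\operatorname{dist}(\cdot,I)$. The zero set $\Gamma$ of $\psi$ is the graph of $\gamma_r$, which runs between two rows. On the $n$-th row near $I$ we have $\psi=n-\frac12+\mathcal O^*(e)$.

Put $z=x(\ell-x)/\ell$. Take a cutoff $\chi$ equal to $1$ on $\{|y|\le z,\ z\ge2r\}$, supported in $\{|y|\le2z,\ z\ge r\}$, with $|\nabla^j\chi|\lesssim z^{-j}$. Let
$$u=\nabla^\perp(\chi\psi_+),$$
oriented along $I$, and let $\Psi_t$ be its flow.

The field $u$ is supported inside $\Sigma$. It vanishes below $\Gamma$, is smooth above $\Gamma$, and is tangent to $\Gamma$. Thus $\Psi_t$ preserves area, and for $|t|\le1$ it preserves separation of $Y$ up to a constant.

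Let $w_I=(r+\operatorname{dist}(\cdot,I))^{-1}$ within distance $C\ell$ of $I$, and $w_I=0$ elsewhere. Above $\Gamma$ we have $|\nabla^ju|\lesssim r^{1-j}w_I$ for $j\ge1$. On the support of $w_I$, let $q_I$ be the local supremum of $|\nabla^2(\chi\psi)|+(r+\text{distance to the ends of }I)^{-1}$. Then
$$\sum_Iw_I\preceq1,\qquad\sum_I\int q_I^2\preceq\mathcal D.\tag{3}$$

For the first bound, a segment of length $\gtrsim R$ that meets $B(x,R)$ has $\gtrsim R$ bonds in $B(x,CR)$. So there are $\mathcal O(R)$ such segments, and we sum over dyadic $R$.

For the second, let $o_R(x)$ be the mean oscillation of $\gamma'$ on $[x-4R,x+4R]$. The $R$-th term of $\psi$ has Hessian $\mathcal O(o_R/R+1/L)$ on a strip of width $\mathcal O(R)$, and
$$R^{-1}\int o_R^2\,dx\preceq1+\sum_{\beta\in I}e(x_\beta)^2.$$
The cutoff $\chi$ adds $\mathcal O(\log L)$. This proves (3).

**Lemma 4.** *Let $\xi(x)=\exp_x^{-1}\Psi_{\pm1}(x)$. Then*
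$$\Omega_H(\Psi_{\pm1}Y)-\Omega_H(Y)-\sum_j\xi(x_j)\cdot\nabla_j\Omega_H(Y)=\mp2Z(I)+\mathcal O^*\Big(1+\int q_I^2+\int w_Ie^2\Big).$$

*Proof.* Take the sign $+$. We may replace $\xi(x_j)$ by $\xi_j=\Psi_1x_j-x_j$. Indeed, normal forces are $\preceq1/L$, so this costs $\preceq\ell^2/L^2$.

Pairs within $r^3$ of an end contribute $\preceq1$. Pairs not separated by $\Gamma$ contribute $\preceq\int q_I^2$, by Taylor's formula.

In the remaining pairs, $x_j$ lies above $\Gamma$, while $x_k$ lies below and is fixed. Here $\Psi_1x_{j-1}=x_j+\mathcal O^*(e)$. In the sum of the $H(\Psi_1x_j-x_k)$, shift the index $j$ by one and expand about $x_j-x_k$. Up to the permitted errors, these pairs contribute
$$-2\sum_jF_j\cdot(x_j-x_{j-1})-2\sum_jF_j\cdot(\xi_j-\xi_{j-1}).$$
The first term is $-2Z(I)$, up to end effects.

By reflection symmetry, $F_j=c_n\tau^\perp+\mathcal O^*(e)$ on row $n$, with a constant $c_n$. If $\theta_j$ is the angle of $\xi_j$ in our chart, then
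$$F_j\cdot(\xi_j-\xi_{j-1})=c_nb(\theta_j-\theta_{j-1})+\mathcal O^*(e^2).$$
So the second sum telescopes.

For the sign $-$, the same argument gives $2\sum F_j\cdot(x_{j+1}-x_j)$. This differs from $2Z(I)$ by another telescoping sum of the same kind. ∎

In situation (I) the linear term in Lemma 4 vanishes, and the energy difference is nonnegative for both signs. By (3),
$$\sum_I|Z(I)|\preceq\mathcal D\quad\text{for every admissible family.}\tag{4}$$
Section 6 proves (4) in situation (II).

**Lemma 5.** *Assume (4). Let $W$ be a field of traceless symmetric tangent tensors with $|W|\preceq1$ and $\int|\nabla W|^*\preceq L$. Then $\sum_i\langle T_i,W(x_i)\rangle\preceq\mathcal D$.*

*Proof.* Normalise so that $|W|\le1$. Irregular points contribute $\preceq\mathcal D$.

At a point of $\Lambda$, the six symmetric products $\tau\odot\tau^\perp$ form a tight frame for traceless symmetric tensors. By (2), there is therefore an absolute constant $c$ such that
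$$T_i^\circ-c\sum_{x_\beta=x_i}Z_\beta\,\tau_\beta\odot\tau_\beta^\perp$$
vanishes to first order on $B\Lambda$. By Lemma 1 it suffices to bound $\sum_\beta Z_\beta\langle W\tau_\beta,\tau_\beta^\perp\rangle$.

Replacing $\tau$ by $\tau''$ costs $\preceq\sum e|\tau'|\preceq\mathcal D$. After $\preceq L$ further cuts, the new weights have variation $\mathcal O(1)$ on each segment. Summation by parts bounds the contribution of a segment by $C|Z(I)|$ for one initial subsegment $I$. Short subsegments contribute $\preceq1$ each, and the others form an admissible family. ∎

## 5. The Number of Defects

For an $N$-point set $Y\subset S$ put
$$f_Y=\sum_{y\in Y}\delta_y-m,\qquad\mathcal F(Y)=\iint G(x-y)\,df_Y\,df_Y\ge0.$$
With $H=H_0^r$, the Riesz energy differs from $\Omega_H+\mathcal F$ by a constant.

**Lemma 6.** *We have $D(X)+\mathcal F(X)\preceq L$.*

*Proof. Lower bound.* Let $\rho=Lr^{-C_1}$, with $C_1$ large. For $0\le t\le1$ let $\Sigma_t$ be the cap of area $\pi\rho^2$ and curvature $t/L^2$. Identify these caps with the planar disc $\Sigma_0$ by the azimuthal equal-area projection. Let $\omega(t)$ be the minimum in situation (I) on $\Sigma_t$, with $\lambda=1-t/2$.

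First take $t=0$. The function $v\mapsto\sum_{\Lambda\setminus0} H(\sqrt v\,\lambda)$ is convex. By (U), a periodic configuration with area $v$ per point therefore has energy per point at least $E-p(v-1)$. Apply this to $\Lambda$ with its points in $\Sigma_0$ replaced by a minimiser, repeated with a large period. Boundary effects are $\preceq L$, so $\omega(0)\ge-\mathcal O^*(L)$.

The function $\omega$ is Lipschitz. Almost everywhere, its derivative is the $t$-derivative of the functional at a minimiser $Y$. By Lemma 2, the change of $\lambda$ contributes at least $cD(Y)-CL$.

The $t$-derivative of the squared distance between $x$ and $y$ is
$$(\rho/L)^2\big(W_x(x-y,x-y)+\mathcal O(|x-y|^3/\rho)\big),$$
where $|W|\lesssim1$ and $|\nabla W|\lesssim1/\rho$. The tensor $W$ is traceless because area is preserved. By Lemma 5, the change of curvature contributes $\preceq(\rho/L)^2\mathcal D(Y)$. For large $C_1$ this is $o(\mathcal D(Y))$. Hence $\omega'\ge-CL$, and $\omega(1)\ge-\mathcal O^*(L)$.

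Apply this to the restriction of $X$ to each cap of area $\pi\rho^2$ in $S$, and average over the caps. Since the potential is nonnegative,
$$\Omega_{H_{a_0/2}^r-\frac12H_{a_0/2}^{a_0}}(X)\ge\frac N{\pi\rho^2}\,\omega(1)\ge-\mathcal O^*(L).$$
The rest of $H_0^r$ is a positive mixture of the Gaussians in Lemma 2. Thus
$$\Omega_{H_0^r}(X)\ge cD(X)-\mathcal O^*(L).$$

*Upper bound.* It remains to construct an $N$-point set with $\Omega_{H_0^r}+\mathcal F\preceq L$.

Let $k=\lfloor\sqrt L\rfloor$. Divide $S$ into $J\lesssim L/k$ zones and two polar caps, whose areas are integers comparable to a large multiple of $k^2$. Zone $j$ has area $kn_j$, where $n_j$ is the integer part of its upper circumference divided by $b$. Then $|n_j-n_{j-1}|\lesssim k$ and $n_j\gtrsim k\min(j,J+1-j)$.

Tile a flat cylinder by $k$ rows of $n_j$ bricks of size $b\times b^{-1}$, whose centres form a triangular lattice. Longitude and area map this cylinder onto zone $j$, preserving area, with distortion $\mathcal O(k/n_j)$.

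The shift needed to bring the top row into registry with the preceding zone is a bounded sawtooth function $h(x)$. It has slope $\mathcal O(k/n_j)$ and $\mathcal O(k)$ equally spaced jumps. Let $y$ be the depth in the cylinder, and let $h_{1+y}$ be the mollification of $h$ at scale $1+y$. Before mapping the cylinder, apply the time-one flow of the stream function $y\,\chi_0(Cy/k)\,h_{1+y}(x)$, which vanishes near the bottom.

The Hessian of this function is $\mathcal O(k/n_j+1/k)$, plus $\mathcal O(1/(1+y))$ within distance $1+y$ of a jump. The flow realises the required shift up to an error of the same size.

Take the images of the bricks as cells, and the images of their centres as points. Fill the polar caps with cells of area one and bounded diameter, each containing one point, keeping the points separated.

Let $e_*\le1$ be the local deviation of these points and cells from an exact brick wall, with $e_*\ge L^{-1/2}$. Then
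$$\int e_*^2\preceq L+\sum_j\Big(\frac{k^3}{n_j}+\frac{n_j}k+k\log L\Big)\preceq L.$$
So $D\preceq L$, and $\Omega_{H_0^r}\preceq L$ by (1).

Transporting each cell to its point writes $f_Y$ as the divergence of a vector measure $P$. For an exact brick wall, $P$ is periodic with mean zero. Thus $P$, tested against a smooth bump of size one at scale $r$, is $\preceq e_*$. Integrating by parts in both variables and using Schur's test,
$$\mathcal F\preceq\iint\frac{e_*(x)e_*(y)}{(r+|x-y|)^2}\preceq L.\qquad∎$$

## 6. The Far Field

We now work in situation (II), where $\mathcal D\preceq L$. Write $f=f_X=\mu-m$ and $U=G*f$.

**Lemma 7.** *We have $|U|\preceq1$ on $S$.*

*Proof.* Let $h=g*f$ and $h_i=h-g(\cdot-x_i)$. By minimality, $h_i$ attains its minimum at $x_i$. Averaging over $S$ gives $h_i(x_i)\lesssim\log L$.

The mean of the values $h_i(x_i)$ is $N^{-1}\iint_{x\ne y}g\,df\,df$. This is at least $-\mathcal O^*(1)$, because $H\ge0$ and $\mathcal F\ge0$. Choosing $i$ with $h_i(x_i)$ largest shows that $h\ge-\mathcal O^*(1)$ everywhere.

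Spread each point uniformly over a small cap of fixed radius, and let $\tilde h$ be the corresponding average of $h$. By (S), the sum over $j\ne i$ of the Hessians of $g(\cdot-x_j)$ is $\mathcal O(\log L)$ near $x_i$. Since $\nabla h_i(x_i)=0$, it follows that $\tilde h\le C\log L$ on these caps.

This bound extends to $S$ by (M), or by subharmonicity when $s=0$. Finally, $U-\tilde h\preceq1$. ∎

Fix $K=20+\lceil20/\varepsilon\rceil$. Let $\zeta$ be supported in $B(x,R)$, where $1\le R\le r$, and let $|\nabla^j\zeta|\le R^{-j}$ for $j\le K-3$. Then
$$\Big|\int\zeta\,df\Big|\lesssim R^{5-K}+\mathcal O^*(e(x)).\tag{5}$$
At regular $x$ this follows from Poisson summation. At irregular $x$ it follows from (S). For $R=r$ the first term can be dropped.

Let $\Delta_R(x)$ be the supremum of $|\int\zeta\,df|$ over $\zeta$ supported in $B(x,R)$ with $\sum_{j\le K}R^{2j-2}\|\nabla^j\zeta\|_2^2\le1$. Let $f_n$ be the component of $f$ of degree $n$, so that $\|f_n\|_2^2=S_n/N$. Localising the Sobolev norm by a partition of unity gives
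$$R^{-4}\int\Delta_R^2\,dm\asymp\sum_n(1+Rn/L)^{-2K}\|f_n\|_2^2.\tag{6}$$

A Gaussian of width $a$ has nonnegative eigenvalues on $S$, and they are $\gtrsim a^2$ in degrees $n\le cL/a$. So the eigenvalues of $G$ satisfy
$$\hat G_n\gtrsim(L/n)^\alpha\qquad(1\le n\le cL/r).\tag{7}$$

Define $M=\sum_RR^{\alpha/2-2}\Delta_R$, summed over dyadic $r\le R\le CL$. In (6), use (7) and Lemma 6 for $n\le cL/r$. For larger $n$, compare with the case $R=r$ and use (5). This gives
$$\int M^2\preceq L.\tag{8}$$
Below, $\bar w$ denotes the sum over the same dyadic scales of the averages of $w$ on $B(x,CR)$.

**Lemma 8.** *For any signed measure $f$ of mass zero, with $U$ and $M$ defined as above, $|\nabla^jU|\lesssim r^{1-j}M$ for $1\le j\le K+1$. If a tangent field $v$, viewed as $\mathbb R^3$-valued, satisfies $|\nabla^jv|\lesssim r^{1-j}w$ for the same $j$, then*
$$\int v\cdot\nabla U\,df\preceq\int\bar wM^2.$$

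*Proof.* Cutting $G'$ dyadically gives $G=\sum_{R\ge r}G_R+\text{const}$. Here $G_R$ is radial, supported at distance $\mathcal O(R)$, and has derivatives $\mathcal O(R^{-s-j})$. So $U_R=G_R*f$ satisfies $|\nabla^jU_R|\lesssim R^{\alpha/2-j}M$. Since $\alpha\le2$, the first claim follows.

Let $v_R$ be a smooth average of $v$ at scale $R$. By antisymmetry,
$$\int v_R\cdot\nabla U_R\,df=\tfrac12\iint(v_R(x)-v_R(y))\cdot\nabla G_R(x-y)\,df\,df.$$
This kernel is smooth at scale $R$ and has size $R^{-s}\bar w$. Testing in each variable on discs of radius $CR$ bounds the integral by $C\int\bar wM^2$.

Next, $v-v_R$ is a sum of pieces at dyadic scales $r\le R'\le R$, of size $R'\bar w$. The piece at scale $R'$ contributes $\lesssim(R'/R)^{1-\alpha/2}\int\bar wM^2$. Now sum over $R'$ and $R$. ∎

**Lemma 9.** *Estimate (4) holds in situation (II).*

*Proof.* Fix $I$ and drop it from the notation. For $|t|\le1$ let $f_t=(\Psi_t)_*f=(\Psi_t)_*\mu-m$, with associated functions $U_t$ and $M_t$. Put $\tilde e=e+q$.

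*Step 1. Estimate (5), for $R=r$, holds for $f_t$ with $\tilde e$ in place of $e$.* Away from $\Gamma$, the map $\Psi_t$ is locally within $\mathcal O^*(q)$ of a translation. Near $\Gamma$ it translates the upper rows along themselves, up to $\mathcal O^*(e)$. Poisson summation, first along the rows and then across them, still applies. Near the ends $1\preceq q$, so the estimate is trivial.

*Step 2. The jump of $u$.* Write $y_+=h^\flat(y)+h^\sharp(y)$, where $h^\flat$ is an even mollification of $y_+$ at scale $r$. Then $h^\sharp$ is even and supported in $[-r,r]$. Correspondingly $u=u^\flat+u^\sharp$, with stream functions $\chi h^\flat(\psi)$ and $\chi h^\sharp(\psi)$. The field $u^\flat$ satisfies the hypothesis of Lemma 8.

We claim that if $|\nabla^j\zeta|\le r^{1-j}z$ for $1\le j\le K-2$, where $z$ is a local supremum, then
$$\int u^\sharp\cdot\nabla\zeta\,df_t\preceq\int w\,\tilde e\,z.\tag{9}$$
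The contribution of $m$ vanishes, since $u^\sharp$ is divergence free. On row $n$, away from the ends,
$$u^\sharp=(h^\sharp)'(n-\tfrac12)\,b\tau+\mathcal O^*(e).$$

Use a partition of unity at scale $r$ along this row, and one-dimensional Poisson summation. The sum of $b\tau\cdot\nabla\zeta$ over the row then equals the integral of $d\zeta$ along it, up to the error in (9). That integral is the difference of the end values of $\zeta$.

These differences agree for all rows concerned, up to $\mathcal O^*(z)$ at the ends. They cancel, because $\sum_n(h^\sharp)'(n-\frac12)=0$. This proves (9).

*Step 3. The change of $\mathcal F$.* We have $\frac d{dt}\int\zeta\,df_t=\int u\cdot\nabla\zeta\,df_t$. Apply Step 1 to $u^\flat\cdot\nabla\zeta$, cut into pieces at scale $r$, and apply (9) to $u^\sharp$. For the test functions defining $\Delta_R(x)$, the derivative is then $\preceq R^{-1}\int_{B(x,2R)}\tilde e$. As $\alpha\le2$, this gives
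$$M_t\preceq M+\bar{\tilde e}.$$
Lemma 8 and (9) now yield
$$\tfrac12\frac d{dt}\mathcal F(\Psi_tX)=\int u\cdot\nabla U_t\,df_t\preceq\mathcal E_I:=1+\int q^2+\int\bar w\,(M+\bar{\tilde e})^2.\tag{10}$$

*Step 4. The linear term.* Since $X$ is a critical point, the linear term in Lemma 4 equals $-2\int\xi\cdot\nabla U\,d\mu$. Take the sign $+$; the other is the same. Split
$$\int\xi\cdot\nabla U\,d\mu=\int u\cdot\nabla U\,df+\int(\xi-u)\cdot\nabla U\,df+\int\xi\cdot\nabla U\,dm.$$
The first integral is covered by (10).

In the second, $|\xi-u|\preceq q$, which suffices near $\Gamma$. Elsewhere $\xi-u$ is smooth at scale $r$ and has size $w$, so (5) applies. The result is $\preceq\int w\tilde eM$.

In the third, integrate by parts above $\Gamma$. Preservation of area gives $\operatorname{div}\xi=\mathcal O^*(q^2)$, so the interior term is $\preceq\int q^2$ by Lemma 7.

It remains to treat the boundary term. Let $\theta$ be the angle of $\Gamma$ in our chart, as a function of arc length. Away from the ends, $\Psi_1$ moves $\Gamma$ along itself by $b$. So the normal component of $\xi$ at position $x$ is
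$$\int_0^b(b-t)\,\theta'(x+t)\,dt+\mathcal O^*(e^2).$$
By Lemma 3, $\theta$ is the sum of a term of bounded variation and a term $\mathcal O^*(e)$. The first contributes $\preceq1$, by Lemma 7. The second contributes $\preceq1+\int weM$, after integration by parts. Thus the linear term is $\preceq\mathcal E_I$.

Minimality of $X$, together with Lemma 4 for both signs, gives $|Z(I)|\preceq\mathcal E_I$. Finally, $\sum_I\mathcal E_I\preceq L$ by (3) and (8). ∎

## 7. Proof of Theorem 1

Let $\zeta=\sum_{1\le n\le L/r}\zeta_n$ be a spherical polynomial with $\sum(n/L)^6\|\zeta_n\|_2^2\le1$, and put $v=\nabla\zeta$. The addition theorem, Bernstein's inequality and Cauchy–Schwarz give
$$|\nabla^jv|\lesssim r^{1-j}\sqrt{\log L}\quad(j\ge1),\qquad\int|\nabla^2v|^*\preceq L.$$
Since $X$ is a critical point,
$$\sum_{i\ne j}(v(x_i)-v(x_j))\cdot\nabla H(x_i-x_j)+2\int v\cdot\nabla U\,df-2\int U\operatorname{div}v\,dm=0.$$

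The middle term is $\preceq L$, by Lemma 8 and (8). By Taylor's formula, the first term is $\sum_i\langle T_i,\nabla v(x_i)\rangle+\mathcal O^*(L)$. The traceless part of $\nabla v$ contributes $\preceq L$ to it, by Lemmas 5 and 9.

For the trace part, apply (1) to the potential $|x|H'(|x|)$ with weight $\operatorname{div}v$, which has mean zero. This gives $c_*\int\operatorname{div}v\,df+\mathcal O^*(L)$, with a constant $c_*\preceq1$ that does not depend on $v$.

Taking the supremum over $\zeta$, we obtain
$$\sum_{1\le n\le L/r}(L/n)^2\,(2\hat G_n-c_*)^2\,\|f_n\|_2^2\preceq L^2.$$
By (7), there is $C_2$, independent of $\varepsilon$, such that $\hat G_n\ge|c_*|$ for $n\le Lr^{-C_2}$. Since $A(R)=N^{-1}\sum_{1\le n\le L/R}\|f_n\|_2^2$, it follows that
$$A(R)\preceq R^{-2\alpha-2}\qquad(R\ge r^{C_2}).\tag{11}$$

On the other hand, (5), (6) and Lemma 6 give
$$A(R)\lesssim R^{-10}+L^{-1+C\varepsilon}\tag{12}$$
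for $1\le R\le r$. Since $A$ is nonincreasing and $K\ge20/\varepsilon$, the case $R=r$ extends (12) to all $R\ge1$. For small $\varepsilon$, this is the second estimate of the theorem.

If $R\le L^{1/7}$, then (12) gives $A(R)\lesssim R^{-6}\le R^{2s-6}$. If $R\ge L^{1/7}$, then (11) gives $A(R)\lesssim R^{2s-6+C\varepsilon}$. Choosing $\varepsilon$ small in terms of $\eta$ proves the first estimate. ∎
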